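\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\eua}{\epsilon_{\text{unif-alg}}}
\newcommand{\sign}{\operatorname{sign}}

\title{Rotational Symmetry and the Failure of Uniform Convergence:\\ A Sharp Lower Bound for Arbitrary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagarajan and Kolter exhibited a linear classifier that generalizes well although its tightest uniform convergence bound is nearly vacuous. We show that such failures follow from rotational symmetry, and we determine their size.

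Take any distribution and any learner that both respect the rotations of an $N$-dimensional subspace. Suppose the learned classifier errs with probability at least $p$ on a random rotation of a typical example. With $m$ examples, the tightest uniform convergence bound is then at least about $\min\{1,N/(2m\ln(1/p))\}$, less the test error. The classifier may be any measurable function. The constant $2$ is optimal, and linear classifiers attain it.

We then remove the hypothesis on $p$ for every balanced task with a signal of constant norm and many Gaussian noise coordinates. We compute the smallest limiting value of the bound over all such tasks and all accurate rotation-equivariant learners. It is $\min\{1,\frac12+\frac1{4\kappa^2},\frac1{\kappa^2}\}$, where $\kappa$ is the signal-to-noise ratio. Our main tool is a sharp condition under which a single rotation moves random points into arbitrary prescribed subsets of the sphere.
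\end{abstract}

\section{Introduction}

How much of generalization can uniform convergence explain? The central negative result of Nagarajan's thesis \cite[Theorem 9.4.1]{N21}, obtained with Kolter \cite{NK19}, concerns a linear classifier trained on $m$ examples with $N$ noisy coordinates. When $N\gtrsim m\ln(m/\delta)+m\ln(1/\epsilon)$, the test error is at most $\epsilon$. Yet every two-sided uniform convergence bound is at least $1-\epsilon$, even one that ranges only over the classifiers the algorithm typically outputs.

That proof uses a formula for the learned weights to write down a bad dataset, namely the training set with its noise negated. For most learners no formula is available. It is therefore unclear whether the failure is peculiar to a few algorithms and distributions. The thesis itself leaves open whether explicit regularization would remove it. Nor does the proof tell us how large the bound is when it is not vacuous.

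In this paper we obtain the bad dataset by rotating a fresh test set into the region where the classifier errs. This requires no information about that region beyond its measure. Our contributions are as follows.

\begin{enumerate}
\item \textbf{A general lower bound} (Theorem~\ref{thm:main}). It holds for every sample size, every distribution with a rotational symmetry, and every learner that respects the symmetry. Fully connected networks of any depth and width trained by SGD are included, with or without weight decay. The bound is stated in terms of the error rate on rotated copies of an example. For concentric spheres, this is just the error rate on each class.
\item \textbf{The exact value for linear classifiers} (Theorem~\ref{thm:linear}). On the thesis's distribution, at any signal strength, the general bound is asymptotically an equality for linear learners. We also recover the thesis's lower bound for the 0-1 loss from $N\ge400m$ alone.
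\item \textbf{An exact minimax value} (Theorem~\ref{thm:minimax}). For a large family of tasks, assuming only that the learner is equivariant and accurate, we find the best that uniform convergence can achieve. The answer has three regimes.
\end{enumerate}

\subsection{Related work}

\paragraph{Failure of uniform convergence.} Negrea et al.\ \cite{NDR20} and Zhou et al.\ \cite{ZSS20} extend the negation argument to linear regression, the latter for interpolators with a sign symmetry. Closest to our work, Glasgow et al.\ \cite{GWWM23} prove failure for near-max-margin classifiers in a linear problem and in a two-layer XOR problem. The parameter $\kappa$, and the range $\kappa<1$ in which the bound is vacuous for those linear classifiers, come from their paper. Bachmann et al.\ \cite{BMH21} analyze kernel predictors on concentric spheres, and find that a larger output bias can repair the errors on the bad dataset of \cite{NK19}. All these arguments use the form of the predictor, whereas ours does not.

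Other results concern different quantities. Yang et al.\ \cite{YBM21} compute uniform convergence bounds over norm balls in random feature regression. Bartlett and Long \cite{BL21} and Gastpar et al.\ \cite{GNSW24} limit bounds that must be valid for many distributions. Here the bound may be tailored to a single one. Rotational equivariance is a well-known source of lower bounds on the \emph{test error} \cite{Ng04,LZA21}. We use it when the test error is small.

\paragraph{Geometry of the sphere.} For concentric spherical caps, our geometric question is the perceptron capacity problem of Gardner \cite{Ga88}. Our answer has the form of Gordon's escape theorem \cite{Go88}. For general sets, Klartag and Regev \cite{KR11}, Zakharov \cite{Za23}, and Guruswami and Li \cite{GL25} use hypercontractive inequalities to find copies of structured configurations, such as orthonormal frames. We need random configurations, with up to linearly many points, and the optimal constant. Our proof follows the heat-flow method of Carlen, Lieb and Loss \cite{CLL04}, and is in the spirit of Borell's reverse hypercontractivity \cite{Bo82}.

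\section{Tightest uniform convergence under rotational symmetry}

\paragraph{Notation.} An example is $e=(x,y)$ with input $x=(\xi,z)\in\R^K\times\R^N$, where $K\ge0$. The loss is any $\{0,1\}$-valued function of the prediction $h(x)$ and the label $y$, such as the 0-1 loss or a margin loss. We say that $h$ \emph{errs} when the loss is $1$. The test error is $\LL_\D(h)$, and the error on a dataset $T$ is $\hat\LL_T(h)$. A learner maps a dataset $S\sim\D^m$ and an independent seed $\omega$ to a classifier $h_{S,\omega}$. All spaces are standard Borel, and $(S,\omega,x)\mapsto h_{S,\omega}(x)$ is Borel. We write $\sigma$ for the uniform law on $\Sph^{N-1}$ and $\Phi$ for the standard normal distribution function.

\begin{definition}\label{def:uc}
Call a class of classifiers $\mathcal H$ and a set of datasets $\mathcal S$ \emph{admissible} if $h_{S,\omega}\in\mathcal H$ with probability at least $1-\delta$ and $\D^m(\mathcal S)\ge1-\delta$. The \textbf{tightest uniform convergence bound} is
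\[
\eua(m,\delta)=\inf_{(\mathcal H,\mathcal S)\text{ admissible}}\ \sup_{h\in\mathcal H}\ \sup_{T\in\mathcal S}\ |\LL_\D(h)-\hat\LL_T(h)|.
\]
\end{definition}

For a deterministic learner, the thesis \cite[Section 9.2]{N21} uses the admissible pairs with $\mathcal H=\{h_S:S\in\mathcal S\}$. Our lower bounds therefore apply to its definition. So do our upper bounds, which can use pairs of this form. For a randomized learner, the thesis fixes the seed first, while our $\mathcal H$ is chosen before the seed. We return to fixed seeds in Section~\ref{sec:seed}. Throughout, $\delta\in(0,1/4]$ is fixed.

A matrix $U\in O(N)$ acts on inputs by $U(\xi,z)=(\xi,Uz)$, and on examples and datasets by acting on their inputs. We call every orthogonal matrix a rotation.

\begin{definition}
The distribution $\D$ is \textbf{invariant} if it is preserved by every $U\in O(N)$. A learner is \textbf{equivariant} if there is a Borel map $(U,\omega)\mapsto U\omega$, preserving the law of the seed for each $U$, such that
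\[
h_{US,U\omega}(Ux)=h_{S,\omega}(x).
\]
It is \textbf{fully equivariant} if the same holds for the group $O(K+N)$ acting on the whole input.
\end{definition}

Gradient descent on a linear model started at zero is fully equivariant. So are kernel methods with radial or inner-product kernels. So is SGD, with any momentum and weight decay, on a network whose first layer is fully connected and initialized with i.i.d.\ centered Gaussians. Indeed, let $U\omega$ replace the initial first-layer matrix $W_0$ by $W_0U^\top$. By induction, training on $US$ gives the matrices $W_tU^\top$ and leaves all other parameters unchanged.

\begin{definition}
The \textbf{orbit error} of $h$ at $e=((\xi,z),y)$ is
\[
p_h(e)=\sigma\{\theta: h\text{ errs on }((\xi,\|z\|\theta),y)\}.
\]
\end{definition}

For invariant $\D$, the test error is the mean of $p_h(e)$. We will see that uniform convergence is sensitive to the logarithm of $p_h(e)$.

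\paragraph{Useful facts.} We use the following standard results.
\begin{enumerate}
\item[(F1)] If $Z$ is an $m\times N$ standard Gaussian matrix with $m\le N$, its $m$ singular values lie in $[\sqrt N-2\sqrt m,\sqrt N+2\sqrt m]$ with probability at least $1-2e^{-m/2}$ \cite{DS01}.
\item[(F2)] A $1$-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$ under the standard Gaussian law. Under $\sigma$ the probability is at most $2e^{-c_0Ns^2}$, for an absolute constant $c_0>0$ \cite{Le01}.
\item[(F3)] On $\Sph^{n-1}$, $n\ge3$, averaging over the points at inner product $c$ acts on spherical harmonics of degree $d$ as multiplication by $\E(c+i\sqrt{1-c^2}\,\vartheta)^d$. Here $\vartheta$ is one coordinate of a uniform point of $\Sph^{n-2}$ \cite[Lemma 2.1]{GL25}. For $d\ge1$ this has modulus at most $\sqrt{c^2+1/(n-1)}$. Hence, if $(u,u')$ is a uniform pair of unit vectors with inner product $c$, then $|\operatorname{Cov}(f(u),g(u'))|\le\sqrt{c^2+1/(n-1)}$ for all indicator functions $f,g$.
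\item[(F4)] The projection of a Borel subset of a product of standard Borel spaces is universally measurable, and the subset admits a universally measurable selection over it (Jankov--von Neumann; see \cite{Ke95}).
\end{enumerate}

\section{Warm-up: rotating a dataset into a halfspace}

Let us first see where the quantity $2m\ln(1/p)$ comes from. For a linear classifier, the directions $\theta$ that cause an error form a cap $\{\theta:\langle w,\theta\rangle>c\}$, with $\|w\|=1$. When $N^{-1/2}\ll c\ll1$, its measure is $p=\exp(-(1+o(1))Nc^2/2)$.

Now draw $k\ll N$ random directions. They are nearly orthonormal, so the best unit vector has inner product about $1/\sqrt k$ with all of them. They can thus be rotated into the cap together when $c$ is below about $1/\sqrt k$, that is, when $N$ is above about $2k\ln(1/p)$.

The error region of a deep network need not resemble a cap. Could a more complicated region of the same measure be harder to rotate a dataset into? We show next that, to leading order, it cannot.

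\section{Arbitrary classifiers}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\D$ be invariant and let the learner be equivariant. Let $1\le k\le m$, $\epsilon\ge0$ and $p\in(0,1]$. Suppose that, with probability at least $2/3$ over the learned classifier $h$ and an independent dataset $T\sim\D^m$,
\begin{enumerate}
\item[(i)] $\LL_\D(h)\le\epsilon$, and
\item[(ii)] $T$ contains $k$ examples whose orbit errors have geometric mean at least $p$.
\end{enumerate}
If
\begin{equation}\label{eq:dim}
N\ge k\left(\sqrt{2\ln(1/p)}+7\right)^2,
\end{equation}
then
\[
\eua(m,\delta)\ge\frac km-\epsilon.
\]
\end{theorem}

When $K=0$ and each class is uniform on a sphere centered at the origin, the orbit error of an example is the error rate on its class. This gives the following.

\begin{corollary}[Concentric spheres]
Let each class be uniform on an origin-centered sphere in $\R^N$. Suppose that, with probability at least $2/3$, an equivariant learner has error rate in $[p,\epsilon]$ on each class. Then
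\[
\eua(m,\delta)\ge\min\left\{1,\frac1m\left\lfloor\frac{N}{(\sqrt{2\ln(1/p)}+7)^2}\right\rfloor\right\}-\epsilon.
\]
\end{corollary}

\begin{remark}
A hypothesis like (ii) is necessary. A learner that ignores the data and outputs a fixed invariant classifier has $\eua=O(m^{-1/2})$, and its orbit errors are all $0$ or $1$. Section~\ref{sec:minimax} verifies (ii) for learners that do not know which coordinates carry the signal.
\end{remark}

\paragraph{Proof outline.} We find one rotation that moves $k$ examples of $T$ into the error region of $h$. The rotated dataset need not look typical. We therefore apply a second, uniformly random rotation to both it and the training set. This restores the law of each dataset and preserves the errors. The first rotation is supplied by the following lemma.

\begin{lemma}[Rotation lemma]\label{lem:rot}
Let $E_1,\dots,E_k\subseteq\Sph^{N-1}$ be Borel sets of positive measure, and put $L=\sum_i\ln(1/\sigma(E_i))$. Let $\theta_1,\dots,\theta_k\sim\sigma$ be independent. If $\tau>0$ and
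\[
\sqrt N\ge\sqrt{2L}+5\sqrt k+\tau,
\]
then with probability at least $1-e^{-\tau^2/2}$ there is $R\in O(N)$ such that $R\theta_i\in E_i$ for all $i$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Write the $z$-parts of the examples in $T$ as $\rho_j\theta_j$. By invariance, we may take the $\theta_j$ to be uniform, independent of each other, and independent of everything else. Conditions (i) and (ii) do not involve the $\theta_j$.

Condition on all the other variables, and suppose that (i) and (ii) hold. Apply Lemma~\ref{lem:rot} with $\tau=2$ to the sets of directions in which $h$ errs on the $k$ examples in (ii). Since $L\le k\ln(1/p)$, its hypothesis follows from \eqref{eq:dim}. So the event
\[
G=\{\LL_\D(h)\le\epsilon,\text{ and }\hat\LL_{RT}(h)\ge k/m\text{ for some }R\in O(N)\}
\]
has probability at least $\frac23(1-e^{-2})>\frac47$. By (F4), choose such an $R$ measurably on $G$, and let $R=I$ elsewhere.

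Let $U$ be an independent Haar-distributed rotation. Put
\[
S^*=US,\qquad h^*=h_{US,U\omega},\qquad S'=URT.
\]
Then $h^*$ has the law of the learner's output. Given $(S,\omega,T)$, the matrix $UR$ is Haar-distributed, so $S'\sim\D^m$. Equivariance and invariance give $\hat\LL_{S'}(h^*)=\hat\LL_{RT}(h)$ and $\LL_\D(h^*)=\LL_\D(h)$.

For any admissible pair, the events $G$, $\{h^*\in\mathcal H\}$ and $\{S'\in\mathcal S\}$ hold together with probability at least $\frac47-2\delta\ge\frac1{14}$. When they do, $\hat\LL_{S'}(h^*)-\LL_\D(h^*)\ge k/m-\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:rot}}

We run the heat flow on two disjoint sets: the product $\prod_iE_i$, and the set of configurations that cannot be rotated into it. Symmetry makes the gradients of the two solutions nearly orthogonal at most points. This limits how much the solutions can come to overlap, and so one of the two sets must be very small.

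The case $k=1$ is immediate, so assume $k\ge2$. Note that $N\ge25k$. Let $\mathcal B\subseteq(\Sph^{N-1})^k$ be the set of configurations for which no rotation works. It is measurable by (F4), invariant under simultaneous rotation, and disjoint from $\prod_iE_i$. Suppose for a contradiction that its measure $\zeta$ exceeds $e^{-\tau^2/2}$. Put
\[
\lambda=\sqrt{2L}+1,\qquad a=1+\lambda/\tau,\qquad b=1+\tau/\lambda,\qquad\Lambda=a\ln(1/\zeta)+bL.
\]
Then $1/a+1/b=1$, $b\le1+\tau\le\sqrt N$, and
\begin{equation}\label{eq:upper}
2\Lambda\le a\tau^2+b\lambda^2=(\lambda+\tau)^2\le(\sqrt N-4\sqrt k)^2.
\end{equation}

\paragraph{The potential.} Let $q=(N-k)/2-1$, so that $q\ge1$. For $\ell\le0$ define
\[
\beta(\ell)=\max\left\{1,\frac q{1-\ell}\right\},\qquad
\psi(\ell)=\beta(\ell)^q\min\{1,e^{\ell+q-1}\},\qquad
\Psi(\ell)=\int_{-\infty}^\ell\psi.
\]
Checking the ranges $\ell\le1-q$ and $\ell\ge1-q$ separately, we see that $\psi$ is $C^1$ and $\psi'=\beta\psi$. As $\beta\ge1$, it follows that $\psi(\ell)\ge e^{\ell+q-1}$, and hence $\Psi(\ell)\ge e^{\ell+q-1}$.

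Let $F_t=e^{t\Delta}\mathbf 1_{\mathcal B}$ be the heat flow on the product of spheres, and let $f_{i,t}=e^{t\Delta}\mathbf 1_{E_i}$ be the heat flow on one sphere. For $t>0$ these functions are smooth and take values in $(0,1]$. Set
\[
\ell_t=a\ln F_t+b\sum_i\ln f_{i,t}(\theta_i),\qquad J(t)=\int\Psi(\ell_t)\,d\sigma^k.
\]
As $t\to0$, we have $e^{\ell_t}\le F_t\prod_if_{i,t}\to0$ in $L^1$, because the initial sets are disjoint. Since $\Psi$ is bounded and vanishes at $-\infty$, it follows that $J(0^+)=0$. As $t\to\infty$, $\ell_t\to-\Lambda$ uniformly. Therefore
\begin{equation}\label{eq:ends}
J(\infty)-J(0^+)\ge e^{q-1-\Lambda}.
\end{equation}

Write $u_i=a\nabla_i\ln F_t$ and $v_i=b\nabla\ln f_{i,t}(\theta_i)$, both tangent to the sphere at $\theta_i$. Then $\nabla_i\ell_t=u_i+v_i$ and
\[
\partial_t\ell_t=\Delta\ell_t+\sum_i\left(\|u_i\|^2/a+\|v_i\|^2/b\right).
\]
Integrating by parts gives
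\begin{equation}\label{eq:deriv}
J'(t)=\sum_i\int\psi(\ell_t)D_i\,d\sigma^k,\qquad
D_i=\frac{\|u_i\|^2}a+\frac{\|v_i\|^2}b-\beta(\ell_t)\|u_i+v_i\|^2.
\end{equation}

\paragraph{The angle between the gradients.} Let $V=\operatorname{span}(\theta_1,\dots,\theta_k)$. The map that is the identity on $V$ and minus the identity on $V^\perp$ fixes the configuration and preserves $F_t$. It therefore fixes each $u_i$, which means that $u_i\in V$.

Let $\chi_i=\operatorname{dist}(v_i,V)^2/\|v_i\|^2$, with $\chi_i=1$ if $v_i=0$. Then $|\langle u_i,v_i\rangle|\le\sqrt{1-\chi_i}\,\|u_i\|\|v_i\|$. Completing the square in either variable yields
\[
\|u_i+v_i\|^2\ge\chi_i\max\{\|u_i\|^2,\|v_i\|^2\}\ge\chi_i\left(\|u_i\|^2/a+\|v_i\|^2/b\right).
\]
Thus $D_i\le0$ whenever $\beta(\ell_t)\chi_i\ge1$. In all cases, since $\beta\ge1$,
\[
D_i\le-\|u_i\|^2/b-\|v_i\|^2/a-2\langle u_i,v_i\rangle\le b\|v_i\|^2.
\]
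When $\beta(\ell_t)\chi_i<1$, the inequality $e^{\ell_t}\le f_{i,t}$ gives $\psi(\ell_t)\le\chi_i^{-q}\min\{1,e^{q-1}f_{i,t}\}$. Combining these bounds, almost everywhere,
\begin{equation}\label{eq:point}
\psi(\ell_t)D_i\le b^3\chi_i^{-q}\min\{1,e^{q-1}f_{i,t}\}\frac{\|\nabla f_{i,t}\|^2}{f_{i,t}^2}.
\end{equation}

\paragraph{Integrating out the other points.} The vector $v_i$ depends only on $\theta_i$. Given $\theta_i$, the space $V\cap\theta_i^\perp$ is a uniform $(k-1)$-dimensional subspace of $\theta_i^\perp$. So if $v_i\ne0$, the conditional law of $\chi_i$ is $\operatorname{Beta}(q+1,j)$, where $j=(k-1)/2$. Let $M$ be the mean of $\chi_i^{-q}$ under this law. Then
\[
\frac1M=j\int_0^1s^{j-1}(1-s)^q\,ds\ge\left(\frac kN\right)^{j}\left(1-\frac kN\right)^{q}\ge\left(\frac k{eN}\right)^{k/2}.
\]
The first inequality restricts the integral to $s\le k/N$. The second uses $(1-k/N)^{N-k}\ge e^{-k}$.

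\paragraph{Integrating over time.} For $f\in(0,1]$, let
\[
H(f)=\int_f^1(s-f)\frac{\min\{1,e^{q-1}s\}}{s^2}\,ds.
\]
Then $H''(f)=\min\{1,e^{q-1}f\}/f^2$, and $0\le H\le\int_0^1\min\{1/s,e^{q-1}\}\,ds=q$. By \eqref{eq:deriv} and \eqref{eq:point},
\[
J'(t)\le b^3M\sum_i\int H''(f_{i,t})\|\nabla f_{i,t}\|^2\,d\sigma=-b^3M\sum_i\frac d{dt}\int H(f_{i,t})\,d\sigma.
\]
Together with \eqref{eq:ends}, this gives
\[
e^{q-1-\Lambda}\le b^3Mkq\le kN^{5/2}(eN/k)^{k/2}.
\]

\paragraph{Reaching a contradiction.} Write $\varrho=\sqrt{N/k}\ge5$. Taking logarithms and using $k\ge2$,
\[
2\Lambda\ge N-\left(2k+2k\ln\varrho+4+7\ln k+10\ln\varrho\right)\ge N-7k(1+\ln\varrho).
\]
But \eqref{eq:upper} says that $2\Lambda\le N-k(8\varrho-16)$. Since $8\varrho-16>7(1+\ln\varrho)$ for all $\varrho\ge5$, we have a contradiction. \qed

\section{High-dimensional linear classifier}

From now on we use the 0-1 loss and labels $\pm1$.

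\paragraph{Distribution.} Under $\D_{\rm lin}$, the label $y$ is uniform, $\xi=yr\in\R$ for some $r>0$, and $z\sim\mathcal N(0,I_N)$ is independent. The signal-to-noise ratio is $mr^2/N$. After rescaling, the distribution of \cite[Theorem 9.4.1]{N21} is $\D_{\rm lin}$ with $mr^2/N=1/8$. Its learner is the \emph{averaging rule} $\sign\langle w,x\rangle$, where $w=\sum_iy_ix_i$.

\subsection{Main result}

\begin{theorem}\label{thm:linear}
Consider a sequence of distributions $\D_{\rm lin}$ and numbers $\epsilon$ with
\[
m\to\infty,\qquad\epsilon\to0,\qquad\frac N{2m\ln(1/\epsilon)}\to\alpha\in(0,\infty].
\]
Suppose an equivariant learner outputs classifiers $h(x)=\sign\langle w,x\rangle$ with $\ln\LL_\D(h)/\ln\epsilon\to1$ in probability. Then
\[
\eua(m,\delta)\to\min\{1,\alpha\}.
\]
In particular, if $mr^2/N\to\kappa\in(0,\infty)$ and $N/m\to\infty$, the limit for the averaging rule is $\min\{1,1/\kappa^2\}$.
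\end{theorem}

The lower bound here is an application of Theorem~\ref{thm:main}. The matching upper bound shows that the constant $2$ in \eqref{eq:dim} cannot be reduced.

\subsection{Proof of Theorem~\ref{thm:linear}}

We first record a bound on the measure of a cap.

\begin{lemma}\label{lem:cap}
Let $0\le c<1$, and let $p$ be the measure of a cap $\{\theta:\langle u,\theta\rangle>c\}$ with $\|u\|=1$. Then $\sqrt{2\ln(1/p)}\le3+c\sqrt{N/(1-c^2)}$.
\end{lemma}

\begin{proof}
Put $s=c\sqrt{N/(1-c^2)}$. A standard Gaussian vector points into the cap if its component along $u$ exceeds $s$ and its orthogonal part has squared norm at most $N$. The latter event has probability at least $1/2$, since the median of a chi-squared variable is below its mean. So $p\ge\Phi(-s)/2\ge e^{-(s+1)^2/2}/\sqrt{8\pi}$. Finally, $\ln(8\pi)<4$.
\end{proof}

Write $w=(w_1,w_2)\in\R\times\R^N$ and $t=rw_1/\|w_2\|$. The test error is $\Phi(-t)$. So with probability tending to one, $t>0$ and $t^2=(2+o(1))\ln(1/\epsilon)$. The hypotheses give $N/m\to\infty$ and $t^2=o(N)$. The orbit error of an example is the measure of a cap with $c=t/\|z\|$.

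By (F1), with probability tending to one all the examples in $T$ have $\|z\|\ge(1-o(1))\sqrt N$. By Lemma~\ref{lem:cap}, their orbit errors are then all at least $\epsilon^{1+o(1)}$. Theorem~\ref{thm:main} therefore applies with $k/m\to\min\{1,\alpha\}$.

For the upper bound, keep the classifiers for which $t$ is as above, and the datasets whose noise matrix $Z$ satisfies (F1). This pair is admissible for large $m$. An error requires $|\langle w_2,z\rangle|\ge t\|w_2\|$. Hence $k$ errors on one dataset imply
\[
kt^2\le\|Z\|^2\le(1+o(1))N.
\]
The empirical error is thus at most $\min\{1,\alpha\}+o(1)$, and the test error is $o(1)$.

For the averaging rule, $w_1=mr$ and $w_2\sim\mathcal N(0,mI_N)$. So $t^2=(\kappa^2+o(1))N/m$ with probability tending to one, and $\alpha=1/\kappa^2$. \qed

\begin{corollary}
For the averaging rule with $mr^2/N=1/8$ and $N\ge400m$, we have $\eua(m,\delta)\ge1-e^{-N/(200m)}$.
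\end{corollary}

\begin{proof}
By (F2), the vector $w_2/\sqrt m$ and the $m$ noise vectors of $T$ all have norm in $[0.8\sqrt N,1.2\sqrt N]$, except with probability at most $2(m+1)e^{-4.5m}<1/3$. In that case $t=N/(8\|w_2\|)$ lies between $\sqrt{N/m}/9.6$ and $\sqrt{N/m}/6.4$. So the test error is at most $e^{-N/(200m)}$, and every cap has $c\le1/(5.12\sqrt m)$. Lemma~\ref{lem:cap} gives $\sqrt{2\ln(1/p)}\le3+0.2\sqrt{N/m}$. Thus \eqref{eq:dim} holds with $k=m$.
\end{proof}

\section{Arbitrary signals with noisy coordinates}\label{sec:minimax}

Could a nonlinear learner escape Theorem~\ref{thm:main} by making its orbit errors extremely small? We now determine how far this is possible for a fully equivariant learner.

\paragraph{Distribution.} A \emph{noisy task} is a distribution in which $y$ is uniform on $\{-1,+1\}$, $\|\xi\|=r$ almost surely, and $z\sim\mathcal N(0,I_N)$ is independent of $(\xi,y)$. The dimension $K$ and the two class-conditional laws of $\xi$ are otherwise arbitrary. Examples include $\D_{\rm lin}$, XOR signals, and normalized images with noise coordinates appended.

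\subsection{Main result}

Define
\[
Q(\kappa)=\min\left\{1,\ \frac12+\frac1{4\kappa^2},\ \frac1{\kappa^2}\right\}.
\]
The three expressions attain the minimum on $(0,1/2]$, $[1/2,\sqrt{3/2}]$ and $[\sqrt{3/2},\infty)$, respectively.

\begin{theorem}\label{thm:minimax}
Let $m\to\infty$, $N/m\to\infty$ and $mr^2/N\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item[(a)] For every sequence of noisy tasks and fully equivariant learners with $\E\LL_\D(h)\to0$,
\[
\liminf\eua(m,\delta)\ge Q(\kappa).
\]
\item[(b)] On $\D_{\rm lin}$, there are deterministic fully equivariant learners with $\E\LL_\D(h)\to0$ and $\eua(m,\delta)\to Q(\kappa)$.
\end{enumerate}
\end{theorem}

Since $Q(\kappa)>0$, no choice of depth, width, weight decay or stopping rule lets two-sided uniform convergence certify vanishing error on these tasks, at any finite signal-to-noise ratio.

\begin{remark}
Many nonlinear tasks can be learned in this regime. Fix the law of $(\xi/r,y)$, with the two classes at positive distance, and let $N/(m^2\ln m)\to\infty$. The noise then changes all the inner products $\langle x_i,x\rangle/r^2$ by $o(1)$ in probability. So copying the label of the training input with the largest inner product gives vanishing error.
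\end{remark}

\paragraph{Proof outline.} A fully equivariant learner essentially sees a test input through its norm and its inner products with the training inputs. In that view, changing the signal only translates the noise. The learner must place a boundary somewhere between the translates for the two classes, and this forces a lower bound on both orbit errors. We then apply Theorem~\ref{thm:main} to the examples nearest to the boundary.

\subsection{Proof of Theorem~\ref{thm:minimax}}

Put $t^2=mr^4/N$. Then $t^2=(\kappa^2+o(1))N/m$, so $t\to\infty$ and $t^2=o(N)$. All $o(1)$ terms below are deterministic. We begin with the effect of a translation.

\begin{lemma}\label{lem:shift}
Let $\nu$ be the law of the projection of $\theta\sim\sigma$ onto an $m$-dimensional subspace, where $8m<N$. Let $A$ be a Borel subset of that subspace with $\nu(A)\ge1/2$, and let $v$ be a vector in it. If $d=(\|v\|^2+4\|v\|/\sqrt N)/(1-8m/N)$ is less than $1$, then $\nu(A+v)\ge\frac14(1-d)^{N/2}$.
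\end{lemma}

\begin{proof}
The density of $\nu$ is proportional to $(1-\|u\|^2)_+^{(N-m-2)/2}$. By Markov's inequality and symmetry, each of the events $\|u\|^2>8m/N$ and $\langle u,v\rangle>2\|v\|/\sqrt N$ has probability at most $1/8$. Removing them from $A$ leaves a set of measure at least $1/4$. On this set $1-\|u+v\|^2\ge(1-d)(1-\|u\|^2)$, and the claim follows by comparing densities.
\end{proof}

We generate a fresh example as $e=((\xi_y,\rho\theta),y)$. Here $\xi_{+1}$ and $\xi_{-1}$ have the two class-conditional laws, $\rho^2$ is chi-squared with $N$ degrees of freedom, $\theta\sim\sigma$, and $y$ is uniform. All five variables are independent.

\begin{lemma}\label{lem:orbit}
In the setting of part (a), there is a function $s=s(S,h,\xi_{+1},\xi_{-1},\rho)\in[-1,1]$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:price}
2\ln(1/p_h(e))\le\left((1-ys)^2+o(1)\right)t^2.
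\end{equation}
\end{lemma}

\begin{proof}
Let $X=(\Xi\ Z)$ be the matrix whose rows are the training inputs. Let $\gamma$ be Haar-distributed on the subgroup of $O(K+N)$ that fixes all of these inputs. By full equivariance, $(S,h\circ\gamma)$ has the same law as $(S,h)$.

\emph{A symmetrized classifier.} Let $\bar h(x)$ be the majority value of $h(\gamma x)$ over $\gamma$, with ties resolved as $+1$. It is a Borel function of $Xx$ and $\|x\|$, and it does not change when $h$ is replaced by $h\circ\gamma$. Wherever $\bar h$ errs, $h\circ\gamma$ errs with probability at least $1/2$. So $\E\LL_\D(\bar h)\le2\E\LL_\D(h)\to0$.

Let $\bar p_y$ be the orbit error of $\bar h$ at $((\xi_y,\rho\theta),y)$. Call $(S,h,\xi_{+1},\xi_{-1},\rho)$ \emph{regular} if $Z$ satisfies (F1), $|\rho-\sqrt N|\le N^{1/4}$, and $\bar p_{+1},\bar p_{-1}\le1/2$. This has probability $1-o(1)$. In the irregular case set $s=0$. For the rest of the proof, fix a regular tuple.

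\emph{Locating the boundary.} Let $\Pi$ be the projection onto the row space of $Z$, and let $B=Z^\top(ZZ^\top)^{-1}\Xi$. Then
\[
X(\xi,\rho\theta)=\rho Z(\Pi\theta+B\xi/\rho).
\]
All inputs with $\|\xi\|=r$ and this value of $\rho$ have the same norm. So there is a Borel set $A$ in the row space such that, for these inputs, $\bar h(\xi,\rho\theta)=+1$ exactly when $\Pi\theta+B\xi/\rho\in A$. Also, since $\|\Xi\|\le r\sqrt m$,
\[
\|B\xi\|\le\frac{r^2\sqrt m}{\sqrt N-2\sqrt m}=(1+o(1))t.
\]
Let $\nu$ be the law of $\Pi\theta$, and put
\[
v_s=\frac{(1+s)B\xi_{+1}+(1-s)B\xi_{-1}}{2\rho}.
\]
The function $s\mapsto\nu(A-v_s)$ is continuous because $\nu$ has a density. It equals $\bar p_{-1}\le1/2$ at $s=-1$, and $1-\bar p_{+1}\ge1/2$ at $s=1$. Let $s$ be the smallest point of $[-1,1]$ at which it equals $1/2$.

We have $\|v_s-v_y\|\le(1-ys)(1+o(1))t/\sqrt N$. Apply Lemma~\ref{lem:shift} to $A-v_s$ with translation $v_s-v_{-1}$, and to its complement with translation $v_s-v_1$. Since $t\to\infty$ and $t^2=o(N)$, we obtain for both labels
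\begin{equation}\label{eq:bar}
2\ln(1/\bar p_y)\le\left((1-ys)^2+o(1)\right)t^2.
\end{equation}

\emph{Returning to $h$.} Fix $y$. Let $\mu$ be the law of $x=(\xi_y,\rho\theta)$ conditioned on $\bar h(x)\ne y$, and let $Y(\gamma)=\mu\{x:h(\gamma x)\ne y\}$. Then $\E_\gamma Y\ge1/2$ and $p_{h\circ\gamma}(e)\ge\bar p_yY(\gamma)$.

For independent $x,x'\sim\mu$, let $c$ be the cosine of the angle between their projections onto $\ker X$. The matrix $\gamma$ acts as a uniform rotation of $\ker X$, whose dimension is at least $N-m$. By (F3),
\[
\operatorname{Var}_\gamma Y\le\E\sqrt{c^2+1/(N-m-1)}.
\]
Fix $\eta>0$, and first draw $x,x'$ without the conditioning. We have $\|\xi_y\|/\rho\to0$. The projection of $(0,\theta)$ onto the row space of $X$ has mean squared norm at most $m/N\to0$. Applying (F2) to the norm of this projection and to $\langle\theta,\theta'\rangle$ gives $\PP(|c|>\eta)\le e^{-c_\eta N}$ for large $m$, where $c_\eta>0$ depends only on $\eta$. The conditioning multiplies this probability by at most $\bar p_y^{-2}$, which is $e^{o(N)}$ by \eqref{eq:bar}.

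Hence $\operatorname{Var}_\gamma Y=o(1)$, uniformly over regular tuples. By Chebyshev's inequality, $p_{h\circ\gamma}(e)\ge\bar p_y/4$ with probability $1-o(1)$. So \eqref{eq:price} holds for $h\circ\gamma$. The value $s$ depends on $h$ only through $\bar h$, and $(S,h\circ\gamma)$ has the law of $(S,h)$. Therefore \eqref{eq:price} holds for $h$.
\end{proof}

The function $Q$ arises from the next inequality.

\begin{lemma}\label{lem:dual}
For all $\kappa>0$, $\lambda\ge0$ and $s\in[-1,1]$,
\[
\frac\lambda{\kappa^2}+\frac12\left(1-\lambda(1-s)^2\right)_++\frac12\left(1-\lambda(1+s)^2\right)_+\ge Q(\kappa).
\]
\end{lemma}

\begin{proof}
By symmetry, take $s\ge0$. The left side is piecewise linear in $\lambda$ and eventually increasing, so its minimum is at $\lambda=0$ or at a breakpoint. At $\lambda=0$ it equals $1$. At $\lambda=(1-s)^{-2}\ge1$ it is at least $1/\kappa^2$. At $\lambda=(1+s)^{-2}\in[1/4,1]$ it equals $\lambda/\kappa^2+2\sqrt\lambda-2\lambda$. This expression is concave in $\lambda$, and its values at $1/4$ and $1$ are $\frac12+\frac1{4\kappa^2}$ and $\frac1{\kappa^2}$.
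\end{proof}

\paragraph{Proof of part (a).} Fix $\kappa'>\kappa$. Generate the $m$ examples of $T$ as above, and let $C_j=(1-y_js_j)^2$. Given $(S,h)$, these variables are i.i.d., and $y_j$ is independent of $s_j$. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function is within $m^{-1/4}$ of the true one, except with probability $2e^{-2\sqrt m}$. The functions $C\mapsto(1-\lambda C)_+$ are monotone and take values in $[0,1]$. So Lemma~\ref{lem:dual} gives, with probability $1-o(1)$ and for all $\lambda\ge0$ at once,
\begin{equation}\label{eq:emp}
\frac\lambda{\kappa'^2}+\frac1m\sum_j(1-\lambda C_j)_+\ge Q(\kappa')-o(1).
\end{equation}

Sort the $C_j$ in increasing order. Let $k_0$ be the largest index with $\sum_{j\le k_0}C_j\le m/\kappa'^2$. If $k_0<m$, then $C_{k_0+1}>0$, and for $\lambda=1/C_{k_0+1}$ we have
\[
\sum_j(1-\lambda C_j)_+=k_0+1-\lambda\sum_{j\le k_0+1}C_j\le k_0+1-\frac{\lambda m}{\kappa'^2}.
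\]
By \eqref{eq:emp}, $k_0\ge(Q(\kappa')-o(1))m$. This also holds if $k_0=m$.

By Lemma~\ref{lem:orbit} and Markov's inequality, with probability $1-o(1)$ only $o(m)$ examples violate \eqref{eq:price}. Discard those from the first $k_0$. Among the rest we can keep a deterministic number $k=(Q(\kappa')-o(1))m$ of examples, and they satisfy
\[
2\sum\ln(1/p_h(e_j))\le(\kappa'^{-2}+o(1))mt^2=(\kappa^2/\kappa'^2+o(1))N.
\]
Define $p$ by setting $2k\ln(1/p)$ equal to the right side. Since $\kappa<\kappa'$ and $k=o(N)$, condition \eqref{eq:dim} holds for large $m$. Moreover $\LL_\D(h)=o(1)$ with probability $1-o(1)$. Theorem~\ref{thm:main} gives $\liminf\eua\ge Q(\kappa')$. Now let $\kappa'\downarrow\kappa$.

\paragraph{Proof of part (b).} For $s\in[0,1)$, consider the averaging rule with a bias,
\[
h(x)=\sign\left(\langle w,x\rangle-smr^2\right),\qquad w=\sum_iy_ix_i=(mr,w_2).
\]
It is fully equivariant. An error on label $y$ requires $|\langle w_2,z\rangle|\ge(1-ys)mr^2$.

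Let $\mathcal S$ consist of the datasets that satisfy (F1), have $\|w_2\|^2\le(1+o(1))mN$, and have at most $(1/2+o(1))m$ positive examples. The $o(1)$ terms can be chosen so that $\D^m(\mathcal S)\to1$. For $S\in\mathcal S$, the test error is at most $\Phi(-(1-s)(1-o(1))t)$, which vanishes if $(1-s)t\to\infty$.

Suppose that $S,T\in\mathcal S$, and that $h_S$ errs on $k_+$ positive and $k_-$ negative examples of $T$. If $Z$ is the noise matrix of $T$, then
\[
k_+(1-s)^2+k_-(1+s)^2\le\frac{\|Z\|^2\|w_2\|^2}{(mr^2)^2}\le(1+o(1))\frac m{\kappa^2}.
\]
With $s=0$, the empirical error is at most $1/\kappa^2+o(1)$. With $s=1-t^{-1/2}$, we have $k_-\le(1+o(1))m/(4\kappa^2)$ and $k_+\le(1/2+o(1))m$. The better of the two choices gives $\limsup\eua\le Q(\kappa)$, and part (a) gives equality. \qed

\section{Further remarks}

\subsection{Fixing the random initialization}\label{sec:seed}

A class that depends on the seed, such as a ball around the initialization, is not covered by Definition~\ref{def:uc}. There are two ways to treat it.

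Suppose first that the first layer has $n_1<N$ units. With the seed fixed, SGD remains equivariant under the rotations of $z$ that fix the rows of $W_0$. Theorem~\ref{thm:main} then applies to this smaller group, which acts on at least $N-n_1$ dimensions, with orbit errors computed for that group.

For any width, we can instead use the examples on which most seeds err. Let $\tilde p_S(e)$ be the probability, over a uniform $U\in O(N)$, that $\PP_\omega(h_{S,\omega}\text{ errs on }Ue)\ge1-\eta$.

\begin{proposition}
Suppose the hypotheses of Theorem~\ref{thm:main} hold with $\tilde p_S$ in place of $p_h$ and $\E_\omega\LL_\D(h_{S,\omega})$ in place of $\LL_\D(h)$. Then there is a function $g\ge0$ with $\E g(\omega)\le14(\epsilon+\eta)$ such that, for every $\omega$, the deterministic learner $S\mapsto h_{S,\omega}$ has $\eua(m,\delta)\ge k/m-g(\omega)$.
\end{proposition}

\begin{proof}
The set of examples on which a $1-\eta$ fraction of seeds err is an equivariant function of $S$, and the mean test error is an invariant one. Repeating the proof of Theorem~\ref{thm:main} with this set gives datasets $S^*,S'\sim\D^m$ and an event $G$ of probability at least $4/7$, all independent of $\omega$. On $G$, the variable
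\[
Y=\left(k/m-\hat\LL_{S'}(h_{S^*,\omega})\right)_++\LL_\D(h_{S^*,\omega})
\]
satisfies $\E_\omega Y\le\eta+\epsilon$. Put $g(\omega)=14\,\E[Y\mathbf 1_G\mid\omega]$. Fix $\omega$ and a pair that is admissible for this seed. The part of $G$ on which $h_{S^*,\omega}\in\mathcal H$ and $S'\in\mathcal S$ has probability at least $1/14$, so it contains an outcome with $Y\le g(\omega)$. At that outcome, the empirical error exceeds the test error by at least $k/m-Y$.
\end{proof}

\subsection{What the results do not cover}

Like the theorem they extend, our results concern two-sided uniform convergence. They do not exclude bounds restricted to interpolators \cite{ZSS20}, or bounds on a surrogate defined using the distribution \cite{NDR20}. They also do not apply to learners that favor particular coordinates, such as $\ell_1$-regularized ones.

Finally, Theorem~\ref{thm:main} gives only a small lower bound when $m\gg N$. The thesis shows that particular networks can make uniform convergence fail completely even there \cite[Sections 9.5 and 9.6]{N21}. Those examples use more about the classifier than its orbit errors.

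\section{Conclusion}

Under rotational symmetry, the tightest uniform convergence bound counts an example as an error even when the classifier is exponentially unlikely to get it wrong. Examples can be misclassified together as long as the logarithms of their inverse orbit errors sum to less than about $N/2$. This holds whatever the form of the classifier, and linear classifiers show that the threshold is exact. It remains open whether the value $Q(\kappa)$ persists when the class may depend on the initialization of a wide network, and what replaces $N$ when the noise is not isotropic.

\end{document}
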